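# The Optimal Speed-Up from Dynamic Priors in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of Bayesian optimization (BO) can steer a running search by supplying priors on the location of the optimum. We determine how much such a stream of priors can gain, and show that the gain survives when deceptive priors are mixed in. For every kernel and every calibrated sequence of priors, the best mean squared regret of a deterministic optimizer is given by the eigenvalue tail of the kernel under the latest prior. We then introduce PacedBO, a prior-weighted expected improvement rule that attains this value without being told which priors are honest. The other priors may be unlimited in number and chosen with full knowledge of the objective. PacedBO loses at most a logarithmic factor in the number of honest rounds, and only constants when the tail decays polynomially. For Matérn kernels, its rates are optimal among randomized optimizers too, whereas the established decay schedule with a fixed parameter stays at the prior-free rate. A companion theorem gives the value of dynamic priors under noise.

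## 1 Introduction

Practitioners often know roughly where good hyperparameters lie, and they learn more while a search is running. πBO (Hvarfner et al., 2022) uses such knowledge by multiplying the acquisition function with a decaying power of an initial prior. DynaBO (Fehring et al., 2025) accepts further priors at any time, sums them, and uses a safeguard to reject misleading ones. Both methods achieve large speed-ups in experiments.

Their theory mainly explains why priors do little harm: the weights fade, so vanilla BO is recovered in the limit. The acceleration theorem for DynaBO assumes that the queries concentrate on a small set, and does not derive this from the priors. Two basic questions therefore remain. How much is a sequence of priors worth to the best possible optimizer? Can an acquisition function collect that value without knowing which priors to trust?

We answer both. Our method treats each prior as fictitious data and divides expected improvement by the uncertainty that these data would leave. Every round adds the same amount of fictitious information. As a result, *every subsequence of the user's priors is served at least as well as if it had been given alone*. Deceptive priors then cost only the rounds they occupy, and there is no need to detect them.

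**Contributions.** (i) We characterize the minimax value of calibrated dynamic priors for every kernel (Theorem 5.3). (ii) Our main result shows that PacedBO attains this value under arbitrary contamination of the stream (Theorem 5.4). (iii) We characterize the value under noise, up to logarithms (Theorem 5.5). (iv) For Matérn kernels, we show that dynamic priors can improve the exponent of convergence, and that decay with a fixed parameter forfeits the gain even from a static prior (Section 6).

## 2 Hyperparameter Optimization

We maximize an objective $f$ on a compact metric space $\Lambda$. Let $k$ be a continuous positive semidefinite kernel with $k(x,x)=1$, and write $k_x=k(x,\cdot)$. We assume that $f$ lies in the unit ball $\mathcal B$ of the reproducing kernel Hilbert space $\mathcal H$. As in Bull (2011) and Hvarfner et al. (2022), evaluations are exact, except in Section 5.4.

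**Bayesian Optimization.** Let $\hat f$ and $s$ be the posterior mean and standard deviation of the centered Gaussian process with kernel $k$. Then $s(x)$ is the distance from $k_x$ to the span of the kernel sections at the evaluated points, and $|f-\hat f|\le s$. With $y$ the best value observed, expected improvement is
$$\mathrm{EI}(x)=\mathbb E\big(\hat f(x)+s(x)W-y\big)_+,\qquad W\sim\mathcal N(0,1).$$

**Calibrated Priors.** A prior is any probability measure on $\Lambda$. The user's beliefs concern a random target configuration $Z$. It may be the maximizer of $f$, or any other configuration we wish to match. A random sequence of priors $q_1,q_2,\dots$ is *calibrated* if
$$\mathbb P(Z\in\cdot\mid q_1,\dots,q_i)=q_i\qquad\text{for all }i.$$
This covers any user who receives information about $Z$ over time and reports the posterior. A static prior is the case $q_i\equiv q$.

Our benchmark is a deterministic optimizer that is handed $q_1,\dots,q_n$ in advance and then makes $n$ adaptive evaluations. Its best possible risk is
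$$V_n=\inf_{\text{optimizers}}\ \mathbb E\,\sup_{f\in\mathcal B}\Big(f(Z)-\max_{t\le n}f(x_t)\Big)_+^2 .$$

## 3 Related Work

Earlier work falls into three groups: (1) methods that use priors, (2) rates without priors, and (3) tools from kernel approximation.

**Learning from User Priors.** The closest works are πBO and DynaBO. Giroux et al. (2026) use a bounded, non-decaying multiplier and retain Bull's rate up to a constant. Xu et al. (2024) prove a no-harm guarantee for expert accept/reject labels. Hennig et al. (2026) prove budget savings for successive halving, using priors on the values of finitely many arms. None of these results identifies the best achievable gain from priors on the location of the optimum.

**Rates without Priors.** Bull (2011) found the minimax rate $n^{-\nu/d}$ for Matérn kernels, and Vazquez and Petit (2026) proved that plain EI attains it. We use Bull's bump functions and a variant of his two-sided bound on EI. The reduction of worst-case optimization to approximation is classical (Novak, 1988).

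**Kernel Approximation and Design.** Our weight is the square root of a regularized Christoffel function (Pauwels et al., 2018). Bånkestad and Sjölund (2026) also divide by a reference posterior deviation, in order to remove boundary bias. Our proofs use determinant comparisons as in DeVore et al. (2013), volume sampling (Guruswami and Sinop, 2012; Belhadji et al., 2020), and a log-determinant potential familiar from online learning (Cesa-Bianchi et al., 2005). The count of exploiting steps is inspired by Radzik's (1992) analysis of fractional optimization. The separation argument in Appendix A.8 follows Wenzel et al. (2021).

What is new here is the pacing rule, its monotonicity under inserted priors, and the resulting optimality of EI for contaminated streams and arbitrary kernels.

## 4 Paced Priors in Bayesian Optimization

### 4.1 Prior-Weighted Acquisition Function

For a finite measure $\mu$, let $\Sigma_\mu=\int k_x\otimes k_x\,d\mu(x)$. For a positive trace-class operator $A$ on $\mathcal H$, define
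$$r_A(x)=\langle k_x,(I+A)^{-1}k_x\rangle^{1/2},\qquad \Gamma(A)=\log\det(I+A).$$
If $A=\Sigma_\mu$ with $\mu$ finitely supported, these are ordinary Gaussian process quantities. Place a fictitious observation with noise variance $1/\mu(\{x\})$ at each atom $x$. Then $r_A$ is the resulting posterior deviation and $\Gamma(A)/2$ is the information gain.

PacedBO starts with one arbitrary evaluation, $A_0=0$ and $\eta=1/50$. Let $p_t$ be the prior in force in round $t$; the user may keep or replace it in any round. Round $t$ has three steps.

1. Set $A_t=A_{t-1}+a_t\Sigma_{p_t}$, where $a_t>0$ is the unique number with $\Gamma(A_t)=\Gamma(A_{t-1})+\eta$. Write $r_t=r_{A_t}$.
2. Evaluate a maximizer of $\mathrm{EI}(x)/r_t(x)$.
3. Evaluate a maximizer of $\mathrm{EI}(x)$.

Let $y_t$ be the best value after round $t$. The fictitious data never enter the surrogate model, and the method needs no horizon.

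### 4.2 Handling Deceptive Priors

Step 1 depends only on the priors. We write $r[q_1,\dots,q_N]$ for the function it produces from the sequence $q_1,\dots,q_N$ alone, so that $r_T=r[p_1,\dots,p_T]$.

Information gain has diminishing returns. After other priors have been added, an honest prior therefore needs at least as large a coefficient to contribute its $\eta$ units. Inserted priors can thus only decrease $r_t$. This property takes the place of a safeguard.

We measure performance against the strongest form of deception. For a calibrated sequence, let
$$R_N=\mathbb E\,\sup\big(f(Z)-y_{2T}\big)_+^2 .$$
The supremum is over all $f\in\mathcal B$, all $T$, and all streams whose first $T$ priors contain $q_1,\dots,q_N$ as a subsequence. The adversary thus sees $Z$ and all honest priors before choosing the objective, the other priors and their positions.

## 5 Theoretical Analysis

We first give guarantees for arbitrary streams and then show that they are optimal. The proofs are in Appendix A.

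### 5.1 Finite-Time Convergence of PacedBO

**Theorem 5.1 (Every Subsequence Is Served).** For every $f\in\mathcal B$, every stream of priors, every $T\ge1$ and every subsequence $q_1,\dots,q_N$ of $p_1,\dots,p_T$,
$$f(z)-y_{2T}\le 24\,r_T(z)\le24\,r[q_1,\dots,q_N](z)\qquad\text{for all }z\in\Lambda .$$

The statement is deterministic, so the priors may depend on $f$ and on the run.

### 5.2 Robustness to Misleading Priors

Let $w_n=\inf_{\dim U\le n}\max_x\operatorname{dist}(k_x,U)$, where $U$ ranges over subspaces of $\mathcal H$.

**Proposition 5.2 (Robustness).** Every deterministic optimizer with $n$ evaluations has worst-case simple regret at least $w_n$ on $\mathcal B$. For every $f\in\mathcal B$, every stream, every $\varepsilon\in(0,1)$ and every $T>50n\log(1/\varepsilon)$, PacedBO satisfies
$$\max f-y_T\le24\,(w_n^2+\varepsilon^2)^{1/2}.$$

### 5.3 Optimal Acceleration with Informative Priors

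Let $\omega_1(q)\ge\omega_2(q)\ge\dots$ be the eigenvalues of $\Sigma_q$, that is, the Mercer eigenvalues of $k$ under $q$. Define
$$\tau_n(q)=\sum_{j>n}\omega_j(q),\qquad v_n=\mathbb E\,\tau_n(q_n).$$

**Theorem 5.3 (The Value of Dynamic Priors).** For every kernel, every calibrated sequence and every $n\ge1$,
$$v_n\le V_n\qquad\text{and}\qquad V_{2n}\le 8v_n .$$

The upper bound is attained by an optimizer that trusts $q_n$ and builds a design for it. Our main theorem obtains the same value without such trust.

**Theorem 5.4 (Optimal Acceleration under Deception).** For every kernel and every calibrated sequence, PacedBO satisfies the following.

(a) If $n\ge1$, $\varepsilon\in(0,1)$ and $N\ge n+200\,n\log(1/\varepsilon)$, then
$$R_N\le1152\,(v_n+\varepsilon^2)\le1152\,(V_n+\varepsilon^2).$$

(b) Suppose that $v_n\le K(n/n_0)^{-\gamma}$ for all $n\ge n_0$, where $K,\gamma>0$ and $n_0$ is a positive integer. Then
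$$R_N\le C_\gamma K(N/n_0)^{-\gamma}\qquad\text{for all }N\ge C_\gamma n_0\log(2+1/K),$$
where $C_\gamma$ depends only on $\gamma$.

The constants in (a) do not depend on the kernel, the dimension or the priors. If a fraction $\alpha$ of the first $T$ rounds is honest, both bounds hold at round $2T$ with $N=\alpha T$. No honest majority is required. Section 6.1 shows that the factor $\alpha$ cannot be avoided.

### 5.4 Noisy Evaluations

Now let $\Lambda$ be finite, add independent $\mathcal N(0,1)$ noise to each evaluation, and let the optimizer recommend a point $\hat x$. Write $r_\mu=r_{\Sigma_\mu}$. The eigenvalue tail is replaced by the value of an average-variance design problem:
$$\bar v_n=\mathbb E\min_{\mu(\Lambda)=n}\int r_\mu^2\,dq_n .$$

**Theorem 5.5 (The Value of Dynamic Priors under Noise).** Fix any kernel and calibrated sequence.

(a) Consider any randomized optimizer that is handed $q_1,\dots,q_n$ and makes $n$ evaluations. There is an objective in $\mathcal B$, depending only on $Z$ and these priors, such that
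$$\mathbb E\,(f(Z)-f(\hat x))_+^2\ge\bar v_{2n}/16-1/n.$$

(b) There is an optimizer that reads $T$ priors, makes $T$ evaluations, and has the following property for every power of two $n$. If the priors contain $q_1,\dots,q_N$ as a subsequence and $N\ge n(2+\log_2T)$, then
$$\mathbb E\,(f(Z)-f(\hat x))_+^2\le C\log(2|\Lambda|T)\,\bar v_n .$$
Here $C$ is absolute, and $f\in\mathcal B$ and the other priors may depend on $Z$ and the honest priors.

## 6 Comparison to Vanilla BO and DynaBO

In this section evaluations are exact, $\Lambda=[0,1]^d$, and $k$ is a Matérn kernel with non-integer smoothness $\nu$, such as $1/2$, $3/2$ or $5/2$. Distances in $\Lambda$ use the maximum norm. The constants $c,c',C,D$ depend only on $k$ and $d$.

### 6.1 Explicit Optimal Rates

Let $Q_n(q)=\inf_{|X|\le n}\int\operatorname{dist}(z,X)^{2\nu}dq(z)$, with $X\subset\Lambda$, be the quantization error of $q$.

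**Theorem 6.1 (Randomized Optimizers).** Every prior satisfies $\tau_{Dn}(q)\le CQ_n(q)$. Moreover, consider any randomized optimizer that is handed calibrated priors $q_1,\dots,q_n$ and makes $n$ evaluations. There is an objective in $\mathcal B$, depending only on $Z$ and these priors, whose unique maximizer is $Z$ and for which
$$\mathbb E\Big(\max f-\max_{t\le n}f(x_t)\Big)^2\ge c\,\mathbb E\,Q_{2n}(q_n)\ge c'\,v_{2Dn}.$$

If $q$ is uniform on an axis-parallel cube of dimension $d'\ge1$ and side $h$, then $Q_n(q)\asymp h^{2\nu}n^{-2\nu/d'}$, by a grid and a volume argument. Theorems 5.4(b) and 6.1 therefore give the following matching rates for the root mean squared regret.

| Honest priors | Optimal rate, attained by PacedBO |
|---|---|
| Uniform on $\Lambda$ | $N^{-\nu/d}$ |
| Uniform on a fixed $d$-dimensional cube of side $h$, for $N\ge C\log(2/h)$ | $(N/h^{d})^{-\nu/d}$ |
| Uniform on a slice that fixes all but $d'$ hyperparameters | $N^{-\nu/d'}$ |
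| $q_i$ uniform on the dyadic cube of side $\asymp i^{-b}$ containing $Z$ | $N^{-\nu/d-b\nu}$ |

The last row is a dynamic effect. Each of these priors, held fixed, improves only the constant. Their sequence improves the exponent, even when any fixed fraction $1-\alpha<1$ of the rounds is deceptive.

To see that the factor $\alpha$ is necessary, present the uniform priors on $M=1/\alpha$ disjoint cubes of side $h$ in rotation, and choose the honest cube at random. The stream does not reveal this choice, so $Z$ is uniform on the union. By Theorem 6.1, any optimizer with $T$ evaluations has root mean squared regret at least $c(\alpha T/h^d)^{-\nu/d}$ for one of the choices.

### 6.2 The Cost of Decay

With priors $\pi^{(m)}$ given at distinct integer times $t^{(m)}$, DynaBO maximizes
$$\mathrm{EI}(x)\sum_{m:\,t^{(m)}<t}\pi^{(m)}(x)^{\beta/(t-t^{(m)})}.$$
The case of a single initial prior is πBO.

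**Proposition 6.2 (Decay Forfeits the Speed-Up).** Let $Z$ be uniform on an axis-parallel cube $F\subset\Lambda$ of dimension $d'\ge1$. Fix $\beta,\delta>0$, an initial design, a tie-breaking rule, and any nonempty finite or infinite sequence of continuous priors with values in $[\delta,1]$. For all large $T$ there are objectives $f_z\in\mathcal B$ with unique maximizer $z$ such that the rule above, run on $f_Z$ for $T$ evaluations, has root mean squared regret at least $cT^{-\nu/d}$.

The constant does not depend on $F$. With fixed $\beta$, no such sequence of priors achieves the second or third row of the table.

## 7 Conclusion

The value of calibrated dynamic priors is the spectral tail of the kernel under the user's current belief. Expected improvement collects this value when priors are added at a constant rate of information. The same rule prevents deceptive priors from erasing the contribution of honest ones.

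## 8 Limitations and Future Work

We assume a fixed kernel, a known norm bound and exact maximization of the acquisition function. The constants are conservative, and we have not tested PacedBO empirically. For general kernels, the noise-free lower bound covers deterministic optimizers only, and we do not know whether the logarithm in Theorem 5.4(a) is needed. The lower bounds assume that the user's information does not depend on the evaluations; the upper bounds do not. The optimizer in Theorem 5.5 is based on experimental design, and an EI version remains open.

## Appendix A: Theoretical Guarantees

The assumptions of Section 2 hold throughout. Optimizers are measurable, expectations of suprema are outer expectations, and objects that depend on the priors are chosen measurably. Operators named $A$ or $S$ are positive and of trace class.

### A.1 Auxiliary Lemmas

We use the identities
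$$\Gamma(A+S)-\Gamma(A)=\Gamma\big((I+A)^{-1/2}S(I+A)^{-1/2}\big)=\int_0^1\operatorname{tr}\big[S(I+A+uS)^{-1}\big]du .$$
Since inversion reverses the operator order, they imply three facts.

- **(F1)** The increment $\Gamma(A+S)-\Gamma(A)$ is nonnegative and nonincreasing in $A$.
- **(F2)** $\operatorname{tr}[S(I+A+S)^{-1}]\le\Gamma(A+S)-\Gamma(A)\le\operatorname{tr}[S(I+A)^{-1}]$.
- **(F3)** $r_{A+S}\le r_A\le e^{(\Gamma(A+S)-\Gamma(A))/2}\,r_{A+S}$. In particular, $r_S\ge e^{-\Gamma(S)/2}$.

For (F3), apply $\|I+S'\|\le\det(I+S')$ to the operator $S'$ in the middle expression. This gives $I+A+S\preceq e^{\Gamma(A+S)-\Gamma(A)}(I+A)$.

We also use $\operatorname{tr}[\Sigma_p(I+A)^{-1}]=\int r_A^2\,dp$ and Ky Fan's principle
$$\tau_n(q)=\min_{\dim U\le n}\int\operatorname{dist}(k_x,U)^2\,dq(x).\tag{1}$$

**Lemma A.1.** With $\Delta=f(x)-y$, we have $\frac13\Delta_+\le\mathrm{EI}(x)\le\Delta_++2s(x)$.

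*Proof.* The upper bound follows from $\hat f\le f+s$ and $\mathbb EW_+\le1$. Let $\varphi$ be the standard normal density. Since $\hat f\ge f-s$,
$$\mathrm{EI}(x)\ge\mathbb E\big[(\Delta+s(x)(W-1))\mathbf 1\{W\ge\tfrac13\}\big]=\Delta\,\mathbb P(W\ge\tfrac13)+s(x)\big(\varphi(\tfrac13)-\mathbb P(W\ge\tfrac13)\big).$$
Finally, $\varphi(1/3)>0.377$ and $0.369<\mathbb P(W\ge1/3)<0.370$. ∎

The next lemma shows that weighted EI keeps up with a changing weight, at the cost of a constant number of evaluations per unit of $\Gamma$.

**Lemma A.2.** Let $G=\Gamma(A)$. Consider evaluations $x_1,\dots,x_L$ in chronological order, with at least one evaluation before them and arbitrary others in between. Let $\mathrm{EI}_i$, $s_i$ and $b_i$ be the expected improvement, posterior deviation and best value just before $x_i$. Suppose that $x_i$ maximizes $\mathrm{EI}_i/\rho_i$, where, for some numbers $g_i\in[0,G/2]$,
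$$\rho_i\ge r_A\quad\text{for all }i,\qquad\rho_i\le e^{g_j-g_i}\rho_j\quad\text{for all }i<j.$$
Then all but at most $25G$ indices satisfy $f-b_i\le24\rho_i$ on $\Lambda$.

*Proof.* Call $i$ *late* if $\mathrm{EI}_i(x_i)>8\rho_i(x_i)$. If $i$ is not late, then $\mathrm{EI}_i\le8\rho_i$ everywhere, and Lemma A.1 gives the claimed inequality. We count the late indices in two groups.

*Exploring steps.* Suppose that $L_1$ late indices have $s_i(x_i)>2\rho_i(x_i)$, and consider the parallelepiped spanned by their vectors $k_{x_i}$. By Gram–Schmidt, its volume is at least $\prod s_i(x_i)\ge2^{L_1}\prod r_A(x_i)$.

Write $k_{x_i}=(I+A)^{1/2}e_i$, so that $\|e_i\|=r_A(x_i)$. The singular values of $(I+A)^{1/2}$ are at least one and have product $e^{G/2}$. By Hadamard's inequality, the volume is thus at most $e^{G/2}\prod r_A(x_i)$. Hence $L_1\le G$.

*Exploiting steps.* Renumber the remaining late indices as $1,\dots,L_2$, and put $\Delta_j=f(x_j)-b_j$. Since $s_j(x_j)\le2\rho_j(x_j)$, Lemma A.1 gives
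$$\Delta_j>4\rho_j(x_j),\qquad\mathrm{EI}_j(x_j)\le2\Delta_j.$$
Define $u_j=e^{-g_j}\Delta_j/\rho_j(x_j)$. From $|f|\le1$ and $\rho_j\ge e^{-G/2}$ we get
$$4e^{-G/2}\le\Delta_j\le2,\qquad4e^{-G/2}\le u_j\le2e^{G/2}.\tag{2}$$

Step $j$ raises the best value by $\Delta_j$, so $f(x_j)-b_i\ge\Delta_i+\dots+\Delta_j$ for $i<j$. Because $x_j$ was a candidate at step $i$,
$$\frac{2\Delta_i}{\rho_i(x_i)}\ge\frac{\mathrm{EI}_i(x_j)}{\rho_i(x_j)}\ge\frac{\Delta_i+\dots+\Delta_j}{3e^{g_j-g_i}\rho_j(x_j)},\qquad\text{so}\qquad u_j\le\frac{6\Delta_j}{\Delta_i+\dots+\Delta_j}\,u_i .$$
Take $i=j-17$ and apply the AM–GM inequality to $\Delta_{j-17},\dots,\Delta_{j-1}$. As $6/17<1/e$,
$$1\le(\log u_{j-17}-\log u_j)+\frac1{17}\sum_{l=1}^{17}(\log\Delta_j-\log\Delta_{j-l}).$$

Suppose that $L_2\ge18$, and sum over $j=18,\dots,L_2$. A sum of differences at lag $l$ telescopes to $l$ differences, each of which is bounded through (2). Therefore
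$$L_2-17\le17(G-\log2)+9(G/2-\log2).$$
Since $26\log2>17$, we obtain $L_2\le22G$. If $1\le L_2\le17$, then (2) forces $G\ge\log4>1$, and the same bound holds. Thus $L_1+L_2\le25G$. ∎

The last lemma shows that the paced weights compete with every fixed operator.

**Lemma A.3.** For every stream and every $A$, at most $100\,\Gamma(A)$ rounds satisfy
$$\int r_t^2\,dp_t\ge2\int r_A^2\,dp_t.$$

*Proof.* Let $\mathcal J$ be a finite set of such rounds, and put $S=\sum_{t\in\mathcal J}a_t\Sigma_{p_t}$. Build $S$ term by term in chronological order. The partial sum before term $t$ is at most $A_{t-1}$, so by (F1) each term raises $\Gamma$ by at least $\eta$. The left half of (F2) gives $a_t\int r_t^2\,dp_t\le\eta$. With (F1) and the right half of (F2),
$$\eta|\mathcal J|\le\Gamma(S)\le\Gamma(A+S)\le\Gamma(A)+\sum_{t\in\mathcal J}a_t\int r_A^2\,dp_t\le\Gamma(A)+\frac{\eta|\mathcal J|}2 .$$
Hence $|\mathcal J|\le2\Gamma(A)/\eta=100\,\Gamma(A)$. ∎

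### A.2 Theorem 5.1 – Every Subsequence Is Served

Apply Lemma A.2 to the step-2 evaluations of rounds $T,\dots,2T$, with $A=A_{2T}$, $\rho_t=r_t$ and $g_t=\eta t/2$. Its hypotheses hold by (F3). There are $T+1$ evaluations, and $25\Gamma(A_{2T})=T$. So for some $t\in[T,2T]$ we have $f-y_{2T}\le24r_t\le24r_T$ on $\Lambda$.

Now let $q_i=p_{t_i}$ with $t_1<\dots<t_N\le T$, and put $t_0=0$. Let $\tilde a_i$ and $\tilde A_i$ be produced by step 1 from the subsequence alone. We show by induction that $\tilde A_i\preceq A_{t_i}$; the case $i=0$ is trivial.

If $\tilde A_{i-1}\preceq A_{t_{i-1}}$, then $\tilde A_{i-1}\preceq A_{t_i-1}$, and (F1) gives
$$\Gamma(\tilde A_{i-1}+a_{t_i}\Sigma_{q_i})-\Gamma(\tilde A_{i-1})\ge\eta .$$
This increment is strictly increasing in the coefficient. Hence $\tilde a_i\le a_{t_i}$ and $\tilde A_i\preceq A_{t_i}$. We conclude that $\tilde A_N\preceq A_T$, and so $r_T\le r[q_1,\dots,q_N]$. ∎

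### A.3 Proposition 5.2 – Robustness

Run a deterministic optimizer on the zero function, and let $U$ be the span of the kernel sections at its $n$ queries. If $k_z\notin U$, let $f$ be the normalized projection of $k_z$ onto $U^\perp$. It vanishes at these queries, so the run on $f$ is the same, and
$$f(z)-\max_{t\le n}f(x_t)=\operatorname{dist}(k_z,U).\tag{3}$$
Maximizing over $z$ proves the lower bound.

For any subspace $U$ of dimension at most $n$, with orthogonal projection $P_U$, the operator $A=(\varepsilon^{-2}-1)P_U$ satisfies
$$\Gamma(A)\le2n\log(1/\varepsilon),\qquad r_A(x)^2\le\operatorname{dist}(k_x,U)^2+\varepsilon^2.\tag{4}$$
Apply Lemma A.2 to the $T>25\Gamma(A)$ step-3 evaluations, with $\rho_i\equiv\max r_A$ and $g_i=0$. This gives $\max f-y_T\le24\max r_A$. Take the infimum over $U$. ∎

### A.4 Theorem 5.3 – The Value of Dynamic Priors

Condition on $q_1,\dots,q_n$. The space $U$ in (3) is then fixed and $Z\sim q_n$. Equations (1) and (3) give $V_n\ge v_n$.

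For the upper bound, put $q=q_n$. Let $E_m$ be the $m$-th elementary symmetric function of the eigenvalues of $\Sigma_q$. For a design $X$, let $K_X$ be its Gram matrix and $s_X$ its posterior deviation. Fredholm's formula states that $\int\det K_X\,dq^m(X)=m!\,E_m$. Appending a point $z$ to $X$ multiplies the determinant by $s_X(z)^2$.

Suppose that $E_{2n-1}>0$. Averaging with weight $\det K_X$ shows that some design of size $2n-1$ has
$$\int s_X^2\,dq\le\frac{2nE_{2n}}{E_{2n-1}}\le2\tau_n(q).$$
The last step uses $nE_{2n}\le\tau_n(q)E_{2n-1}$, which holds because every set of $2n$ indices contains at least $n$ indices above $n$. If $E_{2n-1}=0$, then fewer than $2n-1$ kernel sections span all sections on the support of $q$, and the integral can be made zero.

Evaluate $X$ and then a maximizer $\hat x$ of $\hat f-s_X$. For every $z$,
$$f(\hat x)\ge\hat f(z)-s_X(z)\ge f(z)-2s_X(z).$$
Hence $V_{2n}\le8v_n$. ∎

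### A.5 Theorem 5.4 – Optimal Acceleration under Deception

Let $\mathcal F_i=\sigma(q_1,\dots,q_i)$ and $\tilde r_i=r[q_1,\dots,q_i]$. Let $A$ be any $\mathcal F_n$-measurable operator for which $n+100\,\Gamma(A)\le N$ always holds. We first show that
$$R_N\le1152\;\mathbb E\,r_A(Z)^2.\tag{5}$$

Let $\theta$ be the first $i\ge n$ with $\int\tilde r_i^2\,dq_i<2\int r_A^2\,dq_i$. This is a stopping time. Lemma A.3, applied to the honest sequence alone, gives $\theta\le N$. Using $\tilde r_N\le\tilde r_\theta$ and then calibration twice,
$$\mathbb E\,\tilde r_N(Z)^2\le\sum_{i=n}^N\mathbb E\Big[\mathbf 1\{\theta=i\}\int\tilde r_i^2\,dq_i\Big]\le2\sum_{i=n}^N\mathbb E\Big[\mathbf 1\{\theta=i\}\int r_A^2\,dq_i\Big]=2\,\mathbb E\,r_A(Z)^2 .$$
By Theorem 5.1, the supremum in the definition of $R_N$ is at most $576\,\tilde r_N(Z)^2$. This proves (5).

**(a)** Let $U$ attain (1) for $q_n$, and take $A$ from (4). Calibration gives $\mathbb E\,r_A(Z)^2\le v_n+\varepsilon^2$. The claim follows from (5) and Theorem 5.3.

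**(b)** Fix $J\ge0$. For $0\le j\le J$, put $n_j=2^jn_0$, let $U_j$ attain $\tau_{n_j}(q_{n_j})$ in (1), and set $d_j(x)=\operatorname{dist}(k_x,U_j)$. By calibration, $\mathbb E\,d_j(Z)^2=v_{n_j}\le K2^{-j\gamma}$.

Let $P_0$ project onto $U_0$. For $j\ge1$, let $P_j$ project onto the orthogonal complement of $U_0+\dots+U_{j-1}$ in $U_0+\dots+U_j$. These projections are mutually orthogonal, and $P_j$ has rank at most $n_j$. Moreover, $\|P_jk_x\|\le d_{j-1}(x)$ for $j\ge1$. Define
$$A=\sum_{j=0}^Jc_jP_j,\qquad c_0=2^{J\gamma}/K,\qquad c_j=2^{(J-j+1)(\gamma+1)}\quad(j\ge1).$$
This operator is $\mathcal F_{n_J}$-measurable. It satisfies
$$\mathbb E\,r_A(Z)^2\le\mathbb E\,d_J(Z)^2+\frac1{c_0}+\sum_{j=1}^J\frac{\mathbb E\,d_{j-1}(Z)^2}{c_j}\le3K2^{-J\gamma}$$
and
$$\Gamma(A)\le\sum_{j=0}^Jn_j\log(1+c_j)\le C'_\gamma n_0\big(2^J+\log(2+1/K)\big)=:G_J .$$
Choose the largest $J$ with $n_J+100G_J\le N$. If $C_\gamma$ is large enough, such a $J$ exists, and $2^J$ is at least a constant multiple of $N/n_0$, with the constant depending only on $\gamma$. Now apply (5) with $n=n_J$. ∎

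### A.6 Theorem 5.5 – Noisy Evaluations

**(a)** Condition on the priors. Under the zero objective, let $\mu_0$ be the expected counting measure of the queries and $\zeta$ the law of $\hat x$. The measure $\mu=\mu_0+n\zeta$ has mass $2n$. Given $Z=z$, put $r=r_\mu(z)$ and $f=(I+\Sigma_\mu)^{-1}k_z/r$. Then
$$f(z)=r,\qquad\|f\|^2+\int f^2d\mu_0+n\int f^2d\zeta=1 .$$

Let $\mathbb P_0$ and $\mathbb P_f$ be the laws of the run under the two objectives. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_f)=\frac12\int f^2d\mu_0\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

If $r^2\ge16/n$, Markov's inequality gives $\mathbb P_0(f(\hat x)>r/2)\le\frac14$. Hence $\mathbb P_f(f(z)-f(\hat x)\ge r/2)\ge\frac14$. For every value of $r$, the conditional risk is therefore at least $r^2/16-1/n$. Averaging gives the lower bound $\mathbb E\,r_\mu(Z)^2/16-1/n$. Since $\mu$ is $\mathcal F_n$-measurable, calibration yields $\mathbb E\,r_\mu(Z)^2=\mathbb E\int r_\mu^2\,dq_{2n}\ge\bar v_{2n}$.

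**(b)** Let $J=\lfloor\log_2T\rfloor$, and let $\mu_j(p)$ minimize $\int r_\mu^2\,dp$ among measures of mass $2^j$. After reading the $T$ priors, draw independent points
$$x_t\sim\xi_t=\frac1{J+1}\sum_{j=0}^J2^{-j}\mu_j(p_t),\qquad t=1,\dots,T.$$
Evaluate them, form the posterior $(\hat f,s)$ with unit noise variance, and recommend a maximizer of $\hat f-\kappa s$, where $\kappa=1+\sqrt{2\log(2|\Lambda|T)}$.

Condition on $Z$, $f$ and all priors. Put $M=I+\sum_tk_{x_t}\otimes k_{x_t}$, so that $s(x)^2=\langle k_x,M^{-1}k_x\rangle$. Given the design, $\hat f(x)-f(x)$ is Gaussian with mean $-\langle M^{-1}k_x,f\rangle$ and variance $\sum_t\langle M^{-1}k_x,k_{x_t}\rangle^2$. Both its absolute mean and its standard deviation are at most $s(x)$ (cf. Vakili et al., 2021). By a union bound, $|\hat f-f|\le\kappa s$ on $\Lambda$ with probability at least $1-1/T$. The conditional risk is thus at most $4\kappa^2\,\mathbb E\,s(Z)^2+4/T$.

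For any $M'\succeq I$, the Sherman–Morrison formula gives
$$\mathbb E\,(M'+k_{x_t}\otimes k_{x_t})^{-1}\preceq M'^{-1}-\tfrac12M'^{-1}\Sigma_{\xi_t}M'^{-1}\preceq\big(M'+\tfrac12\Sigma_{\xi_t}\big)^{-1}.$$
Applying this to one point at a time yields $\mathbb E\,s(Z)^2\le2r_\xi(Z)^2$, where $\xi=\sum_t\xi_t$.

Write $n=2^j$, and note that $j\le J$. The measure $\xi$ dominates the average of the $n(J+1)$ measures $\mu_j(q_i)$ with $n<i\le n(J+2)$. The map $\mu\mapsto r_\mu(Z)^2$ is nonincreasing and convex, so $r_\xi(Z)^2$ is at most the average of the values $r_{\mu_j(q_i)}(Z)^2$. Now remove the conditioning. For each such $i$, calibration and the optimality of $\mu_j(q_i)$ give
$$\mathbb E\,r_{\mu_j(q_i)}(Z)^2=\mathbb E\int r_{\mu_j(q_i)}^2\,dq_i\le\mathbb E\int r_{\mu_j(q_n)}^2\,dq_i=\bar v_n .$$
Finally, $\bar v_n\ge1/(n+1)\ge1/T$, so the risk is at most $(8\kappa^2+4)\bar v_n$. ∎

### A.7 Theorem 6.1 – Randomized Optimizers

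Up to an equivalent norm, $\mathcal H$ is the restriction to $\Lambda$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ (see Bull, 2011). We use two standard consequences.

- **(M1)** Since $\nu$ is not an integer, $\|g\|_{C^\nu}\le C\|g\|_{\mathcal H}$.
- **(M2)** Fix a smooth $\psi\ge0$ supported in $(-1,1)^d$ with unique maximum $\psi(0)=1$. For some $c_0>0$, the bump $c_0h^\nu\psi((\cdot-z)/h)$ lies in $\mathcal B$ for all $z\in\Lambda$ and $h\in(0,1]$.

Given at most $n$ points $X$, let $U$ be spanned by the representers of all derivatives of order at most $\lfloor\nu\rfloor$ at these points. Then $\dim U\le Dn$ with $D=\binom{d+\lfloor\nu\rfloor}d$. By (M1) and Taylor's theorem, every unit vector $g\perp U$ satisfies $|g(z)|\le C\operatorname{dist}(z,X)^\nu$. The same bound therefore holds for $\operatorname{dist}(k_z,U)$, and (1) gives $\tau_{Dn}(q)\le CQ_n(q)$.

For $m\ge n$, a subspace chosen from $q_n$ is also a candidate in (1) for $q_m$. By calibration, $v_m\le\mathbb E\,\tau_m(q_n)$. In particular, $v_{2Dn}\le C\,\mathbb E\,Q_{2n}(q_n)$.

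For the lower bound, condition on the priors, and let $\mu$ be the expected counting measure of the $n$ queries under the zero objective. With $B(z,h)$ the open ball, define
$$h(z)=\sup\{h\in[0,1]:\mu(B(z,h))\le\tfrac12\}.$$
This function is 1-Lipschitz. The open ball of radius $h(z)$ around $z$ has mass at most $\frac12$, and the closed ball has mass at least $\frac12$.

Given $Z=z$, use the bump of radius $h(z)$ at $z$, or any bump at $z$ if $h(z)=0$. When $h(z)>0$, the run on the zero objective misses the open ball with probability at least $\frac12$, and the two runs then coincide. So the conditional risk is at least $\frac12c_0^2\int h^{2\nu}dq_n$.

Fix $\delta>0$ and select centers one at a time. The next center minimizes $h$ on the compact set of points $z$ at distance at least $2h(z)+\delta$ from all earlier centers. The values of $h$ at the centers are nondecreasing, so their closed balls are disjoint. The selection therefore stops after at most $2n$ centers, and every $z$ is then within $2h(z)+\delta$ of one of them. Letting $\delta\to0$ gives $Q_{2n}(q_n)\le4^\nu\int h^{2\nu}dq_n$. ∎

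### A.8 Proposition 6.2 – Decay Forfeits the Speed-Up

Each term of the DynaBO weight is at most 1, and is at least $3/4$ once its age exceeds a constant $a$ that depends on $\beta$ and $\delta$. At most $a$ terms are younger than that. If there are finitely many priors, all terms eventually become old. Otherwise, the number of terms tends to infinity. In both cases the weight varies over $\Lambda$ by a factor of at most 2 after some time $t_0$.

Run the rule for $T$ evaluations on the zero objective, where $\mathrm{EI}=s/\sqrt{2\pi}$. Let $\epsilon_t=\max s$ just before the query $x_t$. For $t>t_0$ we have $s(x_t)\ge\epsilon_t/2$. Some point of $\Lambda$ is at distance at least $cT^{-1/d}$ from all queries, so (M2) gives $\epsilon_t\ge cT^{-\nu/d}$.

Take a unit vector $g$ that vanishes at the earlier queries and has $g(x_t)=s(x_t)$. Then $\|g\|_\infty\le\epsilon_t$. If $\nu<1$, then $g$ is $\nu$-Hölder with constant $C$ by (M1). If $\nu>1$, the interpolation inequality for Hölder norms gives $\|\nabla g\|_\infty\le C\epsilon_t^{1-1/\nu}$. In either case, the distance from $x_t$ to all earlier queries is at least $c\epsilon_t^{1/\nu}\ge\ell:=c'T^{-1/d}$.

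Let $h$ be the side of $F$, and take $T$ so large that $\ell\le h$. By separation, at most $C(h/\ell)^{d'}$ of the queries made after $t_0$ lie within $\ell$ of $F$. For $\vartheta\in(0,1)$, a ball of radius $\vartheta\ell$ contains $Z$ with probability at most $(2\vartheta\ell/h)^{d'}$. The number of earlier queries does not depend on $T$. Hence $Z$ is within $\vartheta\ell$ of a query with probability at most $C\vartheta+o(1)$, which is below $\frac12$ for a small constant $\vartheta$ and large $T$.

Let $f_z$ be the bump of radius $\vartheta\ell$ at $z$. With probability at least $\frac12$, the run on $f_Z$ observes only zeros, and its regret is $c_0(\vartheta\ell)^\nu\ge cT^{-\nu/d}$. ∎
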